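\documentclass{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{mathrsfs}
\usepackage{booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\title{The only accelerated member of the modified memoryless Broyden family on Riemannian manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how the local convergence rate of the modified memoryless spectral-scaling Broyden family depends on its parameters $\phi\geq0$ and $\xi\in[0,1]$.
Let $\kappa$ be the condition number of the Riemannian Hessian at the minimizer.
We show that exactly one member is accelerated, namely $(\phi,\xi)=(1/2,0)$.
Under exact line search, its worst-case rate equals the Chebyshev factor $(\sqrt\kappa-1)/(\sqrt\kappa+1)$.
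It needs no restarts, no spectral information, and no closeness of the initial point to the limit.
Strong Wolfe steps with a small curvature constant give a rate arbitrarily close to this factor.
Every other member, including the BFGS and DFP formulas and the whole preconvex class, has worst-case rate $1-\Theta(1/\kappa)$, the order of steepest descent.
The slow examples are smooth strongly convex functions of at most three variables.
\end{abstract}

\section{Introduction}\label{sec:introduction}
Eigenvalue problems, joint diagonalization, and low-rank approximation are naturally posed on Riemannian manifolds \cite{absil}.
When such problems are large, methods that store only a few tangent vectors are preferred.

Memoryless quasi-Newton methods, introduced by Shanno \cite{shanno}, are of this kind.
Nakayama, Narushima, and Yabe \cite{nny} studied the version based on the spectral-scaling Broyden family, which has a parameter $\phi$.
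Nakayama \cite{nakayama} added a second parameter $\xi$, following Kou and Dai \cite{koudai}.
Narushima et al.\ \cite{narushima} carried the first family over to manifolds.
Sakai and Iiduka \cite{si} did the same for the two-parameter family and proved its global convergence under the Wolfe conditions.
Their experiments show that performance depends markedly on $\phi$ and $\xi$, but their analysis gives no rate.
For the full-memory Broyden family with exact line search, the iterates do not depend on $\phi$ at all \cite{dixon}.
This suggests a question: \emph{which choices of $(\phi,\xi)$ make the memoryless family fast near a minimizer?}

The benchmark is the Chebyshev factor
\begin{align*}
 q:=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},
\end{align*}
where $\kappa$ is the condition number of the Hessian at the minimizer.
It is the best dimension-independent rate for first-order methods, even on quadratics \cite{ny}.
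Polyak's heavy-ball method \cite{polyak} attains it locally if the extreme eigenvalues are known.

The obvious candidate is the BFGS formula $\phi=1$, which is a conjugate gradient method under exact line search.
With periodic restarts, conjugate gradient methods converge $n$-step quadratically in dimension $n$ \cite{cohen,smith}.
Without restarts, Crowder and Wolfe \cite{cw} and Powell \cite{powell} showed that a wrong initial direction can leave only linear convergence on a quadratic.
Das Gupta et al.\ \cite{dasgupta} found strongly convex examples on which the classical formulas do no better than steepest descent.
Kuruzov, Dorofeev, and Gasnikov \cite{kdg} recently proved that the two-dimensional subspace form of the conjugate gradient method is not accelerated, even on smooth functions that are quadratic near the minimizer.
On quadratics, that method agrees with the member $\phi=1$.

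Acceleration without restarts has been obtained by adding further machinery.
The methods in \cite{kdg} minimize over subspaces containing extra averaged vectors, and they have global accelerated rates on strongly convex functions.
Cavalcanti, Lessard, and Wilson \cite{clw} estimate the smallest eigenvalue online.
Given a bound on the largest one, they obtain local acceleration up to a suboptimality factor.

In this paper, we answer the question for all constant parameters (see Theorem \ref{thm:main} and Table \ref{tab:rates}).
The member $(\phi,\xi)=(1/2,0)$ has worst-case local rate exactly $q$, and every other member has worst-case local rate $1-\Theta(1/\kappa)$.
Under exact line search, the exceptional member is the Hestenes--Stiefel method with its coefficient halved.
Its rate holds on any manifold, along every run that converges to a nondegenerate minimizer, and it is stable under inexact line search (see Theorem \ref{thm:manifold}).
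We also give a dimension-free finite-time bound on quadratics for an arbitrary first direction (see Theorem \ref{thm:quadratic}).

Two ideas come from earlier work.
The upper bound uses a monotone quantity, in the spirit of Akaike's analysis of steepest descent \cite{akaike}.
The slow examples generalize Akaike's zigzag and the self-similar spiral of \cite{cw}.
The non-acceleration of $\phi=1$ should be credited to \cite{cw,powell,kdg}.

Section \ref{sec:preliminaries} fixes the notation.
Section \ref{sec:method} describes the family.
Section \ref{sec:analysis} proves the upper bounds.
Section \ref{sec:examples} constructs the slow examples and completes the classification.
Section \ref{sec:conclusion} gives concluding remarks.

\begin{table}[htbp]
\caption{Worst-case local rates under exact line search.\label{tab:rates}}
\centering
\begin{tabular}{lll}
\toprule
Member & Rate & Source\\
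\midrule
$(0,0)$, steepest descent & $(\kappa-1)/(\kappa+1)$ & classical, see \cite{akaike}\\
$\phi=1$, BFGS & not accelerated & \cite{cw,powell,kdg}\\
every $(\phi,\xi)\neq(1/2,0)$ & $1-\Theta(1/\kappa)$ & this work\\
$(1/2,0)$ & $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ & this work\\
\bottomrule
\end{tabular}
\end{table}

\section{Mathematical preliminaries}\label{sec:preliminaries}
Let $M$ be a finite-dimensional Riemannian manifold, $R$ a retraction on $M$, and $f:M\to\mathbb R$ a smooth function (see \cite{absil}).
We write $\langle\cdot,\cdot\rangle$ and $\lVert\cdot\rVert$ for the metric and its norm, omitting the base point, and set $u^\flat v:=\langle u,v\rangle$.
The Euclidean norm is $\lvert\cdot\rvert$, and $\lvert v\rvert_A^2:=v^\top Av$.

We consider iterations
\begin{align}\label{eq:iteration}
 x_{k+1}=R_{x_k}(\alpha_k\eta_k),\qquad \alpha_k>0,
\end{align}
with $g_k:=\mathrm{grad}f(x_k)\neq0$ for all $k$.
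As in \cite{sato,si}, a map $\mathscr T^{(k)}:T_{x_k}M\to T_{x_{k+1}}M$ moves tangent vectors, and
\begin{align*}
 s_k:=\mathscr T^{(k)}(\alpha_k\eta_k),\qquad y_k:=g_{k+1}-\mathscr T^{(k)}(g_k).
\end{align*}
The curvature part of the strong Wolfe conditions is
\begin{align}\label{eq:wolfe}
 \lvert\langle g_{k+1},s_k\rangle\rvert\leq c_2\,\alpha_k\lvert\langle g_k,\eta_k\rangle\rvert .
\end{align}
We call the line search \emph{exact} if $\langle g_{k+1},s_k\rangle=0$.
The \emph{rate} of a run is $\limsup_{k\to\infty}\lVert g_k\rVert^{1/k}$.

\section{Modified memoryless Broyden family}\label{sec:method}
\subsection{The family on Riemannian manifolds}
Fix $\phi\geq0$ and $\xi\in[0,1]$.
The method of \cite[Algorithm 1]{si} is \eqref{eq:iteration} with $\eta_0=-g_0$ and $\eta_k=\gamma_{k-1}d_k$ for $k\geq1$, where
\begin{align}\label{eq:direction}
\begin{split}
 d_k={}&-g_k+\left(\phi\frac{z^\flat g_k}{s^\flat z}-\left(\frac1{\gamma\tau}+\phi\frac{z^\flat z}{s^\flat z}\right)\frac{s^\flat g_k}{s^\flat z}\right)s\\
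 &+\xi\left(\phi\frac{s^\flat g_k}{s^\flat z}+(1-\phi)\frac{z^\flat g_k}{z^\flat z}\right)z .
\end{split}
\end{align}
Here $s,z,\gamma,\tau$ carry the index $k-1$.
The numbers $\gamma_k$ and $\tau_k$ are scaling parameters, and $z_k$ is a regularization of $y_k$.

\begin{assumption}\label{asm:parameters}
There are positive constants $\underline\gamma,\overline\gamma,\underline\tau,\underline\nu,\overline\nu,\hat\nu$ such that $\underline\gamma\leq\gamma_k\leq\overline\gamma$, $\tau_k\geq\underline\tau$, and
\begin{align*}
 s_k^\flat z_k\geq\underline\nu\lVert s_k\rVert^2,\qquad \lVert z_k\rVert\leq\overline\nu\lVert s_k\rVert .
\end{align*}
Moreover, $z_k=y_k$ whenever $s_k^\flat y_k\geq\hat\nu\lVert s_k\rVert^2$.
\end{assumption}

The inequalities are those of \cite{si}.
The last property is shared by both regularizations used there, the Li--Fukushima rule and Powell's damping.
Throughout, we set
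\begin{align*}
 \psi:=\xi(1-\phi),\qquad \delta:=(1-\xi)(1-\phi)=1-\phi-\psi .
\end{align*}
Note that $\psi\leq1$, with equality only for the DFP formula $(\phi,\xi)=(0,1)$.

\begin{proposition}\label{prop:descent}
Under Assumption \ref{asm:parameters}, $\lVert d_k\rVert\leq\Theta_0\lVert g_k\rVert$, where $\Theta_0$ depends only on $\phi$, $\xi$, and the constants of that assumption.
Furthermore, $\langle g_k,d_k\rangle\leq-\sigma\lVert g_k\rVert^2$ holds
\begin{itemize}
\item[(i)] with $\sigma=7/8$ for any step size, if $(\phi,\xi)=(1/2,0)$;
\item[(ii)] with $\sigma=(\underline\nu/\overline\nu)^2$ for any $(\phi,\xi)$, if the line search is exact.
\end{itemize}
\end{proposition}
\begin{proof}
The first claim follows by applying the Cauchy--Schwarz inequality to each term of \eqref{eq:direction}.
For (i), put $\omega=s^\flat g_k/s^\flat z$. Then
\begin{align*}
 \langle g_k,d_k\rangle\leq-\lVert g_k\rVert^2+\tfrac12\omega z^\flat g_k-\tfrac12\omega^2\lVert z\rVert^2\leq-\tfrac78\lVert g_k\rVert^2 .
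\end{align*}
For (ii), we have $\langle g_k,d_k\rangle=-\lVert g_k\rVert^2+\psi(z^\flat g_k)^2/\lVert z\rVert^2$.
Since $g_k\perp s$ and the cosine of the angle between $s$ and $z$ is at least $\underline\nu/\overline\nu$, we get
$(z^\flat g_k)^2\leq(1-\sigma)\lVert z\rVert^2\lVert g_k\rVert^2$.
Now use $\psi\leq1$.
\end{proof}

\subsection{The quadratic iteration}
In Euclidean space, if $s^\top g_k=0$ and $z=y$, then \eqref{eq:direction} becomes $d_k=D(g_k,s,y)$, where
\begin{align}\label{eq:D}
 D(g,s,y):=-g+\phi\frac{y^\top g}{s^\top y}s+\psi\frac{y^\top g}{y^\top y}y .
\end{align}
This expression is linear in $g$, and it is unchanged if $s$ or $y$ is multiplied by a nonzero scalar.

Let $A$ be symmetric with spectrum in $[\mu,L]$, where $0<\mu<L$.
Put $\kappa=L/\mu$ and $Q(x)=\frac12x^\top Ax$.
The \emph{quadratic iteration} starts from any $x_0\neq0$ and any descent direction $d_0$, and sets
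\begin{align}\label{eq:quadratic}
\begin{split}
 &g_k=Ax_k,\qquad \alpha_k=-\frac{g_k^\top d_k}{d_k^\top Ad_k},\qquad x_{k+1}=x_k+\alpha_kd_k,\\
 &d_{k+1}=D(g_{k+1},d_k,Ad_k).
\end{split}
\end{align}
If some $x_k$ vanishes, all later iterates are defined to be zero.
We allow an arbitrary $d_0$ because a nonlinear run reaches the neighborhood of its limit with a direction that we do not control.

\section{Convergence analysis}\label{sec:analysis}
\subsection{Quadratic functions}
For \eqref{eq:quadratic}, put $G_k:=\lvert g_k\rvert^2$ and $E_k:=g_k^\top A^{-1}g_k=2Q(x_k)$.
Then $\mu E_k\leq G_k\leq LE_k$, and the sequence $E_k$ is nonincreasing.
We begin with a bound valid for every member.

\begin{proposition}\label{prop:all}
There is $K=K(\phi,\xi)\geq1$ such that \eqref{eq:quadratic} satisfies
$E_{k+1}\leq(1-1/(K\kappa))E_k$ for all $k\geq1$.
\end{proposition}
\begin{proof}
Write $g=g_k$, $s=d_{k-1}$, and $y=As$.
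Let $P$ be the orthogonal projector onto the span of $y$, and put $v=(I-\psi P)g$.
Since $g^\top s=0$, we have $\Delta:=-g^\top d_k=g^\top v$ and $g^\top A^{-1}y=0$.
Hence
\begin{align*}
 \Delta\geq\lvert g-Pg\rvert^2\geq\mu(g-Pg)^\top A^{-1}(g-Pg)\geq\mu E_k .
\end{align*}
The eigenvalues of $I-\psi P$ lie in $[0,1+\lvert\psi\rvert]$, so $\lvert v\rvert_A^2\leq L(1+\lvert\psi\rvert)\Delta$.
The middle term of \eqref{eq:D} is $\phi$ times the $A$-orthogonal projection of $g$ onto the span of $s$.
Its squared $A$-norm is therefore at most $\phi^2L\lvert g\rvert^2$.
If $\phi>0$, then $\psi<1$ and $\lvert g\rvert^2\leq\Delta/\min\{1,1-\psi\}$.
Thus $\lvert d_k\rvert_A^2\leq KL\Delta$ in all cases, and
$E_k-E_{k+1}=\Delta^2/\lvert d_k\rvert_A^2\geq\mu E_k/(KL)$.
\end{proof}

For the rest of this subsection, let $(\phi,\xi)=(1/2,0)$, so that
\begin{align}\label{eq:half}
 d_k=-g_k+\frac12\,\frac{g_k^\top Ad_{k-1}}{d_{k-1}^\top Ad_{k-1}}\,d_{k-1}\qquad(k\geq1).
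\end{align}
We may restrict attention to indices $k\geq1$ with $g_{k+1}\neq0$. Define
\begin{gather*}
 \Omega_k:=\frac{(g_k^\top Ad_{k-1})^2}{G_k\,d_{k-1}^\top Ad_{k-1}},\qquad
 b_k:=\frac{G_{k+1}}{G_k},\qquad e_k:=\frac{E_{k+1}}{E_k},\\
 m_k:=-\frac{g_{k+1}^\top g_k}{G_k},\qquad \epsilon_k:=\frac{\lvert b_k-m_k\rvert}{\sqrt{b_k}} .
\end{gather*}
The first lemma shows that $\Omega_k$ is nondecreasing and bounded, which forces $m_k$ to be close to $b_k$ on most steps.

\begin{lemma}\label{lem:monotone}
We have $m_k=\alpha_k\Omega_k/4$, $1/L\leq\alpha_k$, and
\begin{align}\label{eq:monotone}
 \Omega_{k+1}=\Omega_k+\frac{\epsilon_k^2}{\alpha_k},\qquad \Omega_k\leq(\sqrt L-\sqrt\mu)^2 .
\end{align}
Consequently, for every $a>0$,
\begin{align}\label{eq:product}
 \prod_{j=1}^k(1+a\epsilon_j)\leq\kappa\exp\bigl(2a\sqrt{k\log\kappa}\bigr).
\end{align}
\end{lemma}
\begin{proof}
Put $H_k=g_k^\top Ag_k/G_k$.
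From \eqref{eq:half} and $g_k^\top d_{k-1}=0$, we obtain
\begin{gather*}
 g_k^\top d_k=-G_k,\qquad g_k^\top Ad_k=-G_k(H_k-\tfrac12\Omega_k),\\
 d_k^\top Ad_k=G_k(H_k-\tfrac34\Omega_k).
\end{gather*}
Hence $1/\alpha_k=H_k-\frac34\Omega_k\leq L$.
Since $g_{k+1}=g_k+\alpha_kAd_k$, we get
$m_k=\alpha_k(H_k-\frac12\Omega_k)-1=\alpha_k\Omega_k/4$.
Also, $g_{k+1}^\top Ad_k=G_k(b_k+m_k)/\alpha_k$. Therefore
\begin{align*}
 \Omega_{k+1}=\frac{(b_k+m_k)^2}{\alpha_kb_k}=\frac{4m_k}{\alpha_k}+\frac{(b_k-m_k)^2}{\alpha_kb_k},
\end{align*}
which is the identity in \eqref{eq:monotone}.

For every real $t$, the Cauchy--Schwarz inequality gives
\begin{align*}
 G_k^2=\bigl(g_k^\top(g_k+td_{k-1})\bigr)^2\leq E_k\lvert g_k+td_{k-1}\rvert_A^2 .
\end{align*}
Minimizing over $t$ yields $H_k-\Omega_k\geq G_k/E_k\geq\mu$.
Since $(LI-A)(A-\mu I)A^{-1}$ is positive semidefinite, $H_k\leq L+\mu-L\mu E_k/G_k$.
It follows that
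\begin{align*}
 \Omega_k\leq L+\mu-L\mu\frac{E_k}{G_k}-\frac{G_k}{E_k}\leq(\sqrt L-\sqrt\mu)^2 .
\end{align*}
(This is the classical argument for the Shisha--Mond inequality \cite{sm}.)

Next, $1/\alpha_k\geq\mu+\Omega_k/4$, so the identity in \eqref{eq:monotone} implies
\begin{align*}
 \Omega_{k+1}+4\mu\geq(\Omega_k+4\mu)(1+\epsilon_k^2/4).
\end{align*}
All the numbers $\Omega_j+4\mu$ lie in $[4\mu,4\mu\kappa]$. Hence $\prod_{j=1}^k(1+\epsilon_j^2/4)\leq\kappa$.
For $t>0$, the inequality $\epsilon\leq t+\epsilon^2/(4t)$ and Bernoulli's inequality give
\begin{align*}
 1+a\epsilon\leq\exp(at)\,(1+\epsilon^2/4)^{1+a/t}.
\end{align*}
Multiplying over $j$ and taking $t=\sqrt{(\log\kappa)/k}$ proves \eqref{eq:product}.
\end{proof}

The value $1/2$ enters in the following way.
For $\xi=0$ and $0<\phi<1$, the same computation gives
$\Omega_{k+1}/\Omega_k=\phi(1-\phi)(b_k+m_k)^2/(b_km_k)$ when $\Omega_k>0$.
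The resulting lower bound $4\phi(1-\phi)$ equals one only at $\phi=1/2$.

The second lemma says that $b_k$ and $e_k$ cannot both be close to one when $\epsilon_k$ is small. Set
\begin{align*}
 h:=q^{-2}-1=\frac{4\sqrt\kappa}{(\sqrt\kappa-1)^2}\geq\frac4{\sqrt\kappa}.
\end{align*}

\begin{lemma}\label{lem:tradeoff}
There is $u_k\in[0,1)$ such that
\begin{align}\label{eq:tradeoff}
 h^2u_ke_k\leq(1-u_k)(1-e_k),\qquad \sqrt{b_k}\leq\sqrt{u_k}+(2+h)\epsilon_k .
\end{align}
\end{lemma}
\begin{proof}
We drop the index $k$ from scalars.
Exact line search gives $E_k-E_{k+1}=\alpha G_k$ and $g_{k+1}^\top A^{-1}g_k=E_{k+1}$.
Applying $\mu v^\top A^{-1}v\leq\lvert v\rvert^2$ to $v=qg_k+g_{k+1}$, we obtain
\begin{align*}
 \alpha\mu\bigl(q^2+(2q+1)e\bigr)\leq(1-e)(q^2-2qm+b).
\end{align*}
By Lemma \ref{lem:monotone}, $0\leq m\leq\alpha\mu(\sqrt\kappa-1)^2/4=\alpha\mu q^2/(1-q)^2$. Thus
\begin{align*}
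 (1-q)^2m\bigl(q^2+(2q+1)e\bigr)\leq q^2(1-e)(q^2-2qm+b).
\end{align*}
Substitute $q^2-2qm+b=q^2(1-m)+(b-m)+(1-q)^2m$, move the last term to the left, and divide by $q^4$.
The result is
\begin{align}\label{eq:key}
 h^2me\leq(1-e)\bigl(1-m+q^{-2}(b-m)\bigr).
\end{align}
Let $\tilde u=b$ if $b\leq m$, and let $\tilde u=m-q^{-2}(b-m)$ otherwise.
In both cases $\tilde u\leq m$, and the last factor in \eqref{eq:key} is at most $1-\tilde u$.
Hence $u=\max\{\tilde u,0\}$ satisfies the first inequality in \eqref{eq:tradeoff}.
Since $0<e<1$, this forces $u<1$.
Finally, $b\leq u+(2+h)\lvert b-m\rvert=u+(2+h)\epsilon\sqrt b$, which implies the second inequality.
\end{proof}

\begin{theorem}\label{thm:quadratic}
Let $(\phi,\xi)=(1/2,0)$. For every initial point and every initial descent direction, the iteration \eqref{eq:quadratic} has the following properties.
\begin{itemize}
\item[(i)] For all $k\geq1$,
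\begin{align*}
 Q(x_{k+1})\leq\kappa^{3/2}\exp\bigl(4q^{-4}\sqrt{k\log\kappa}\bigr)\,q^{2k}\,Q(x_0).
\end{align*}
\item[(ii)] For $\ell\geq1$, the value of $Q$ is reduced by the factor $\exp(-\ell)$ within
\begin{align*}
 O\bigl(\sqrt\kappa\,\ell+\kappa^{2/3}\ell^{2/3}(\log\kappa)^{1/3}\bigr)
\end{align*}
iterations, with an absolute implied constant.
\end{itemize}
\end{theorem}
\begin{proof}
Put $X=E_{k+1}/E_1\leq1$ and $\Lambda=\log\kappa$.
Note that $G_{k+1}/G_1\geq X/\kappa$ and $E_1\leq E_0$.

(i) By \eqref{eq:tradeoff},
$h\sqrt{u_je_j}\leq\sqrt{(1-u_j)(1-e_j)}\leq1-\sqrt{u_je_j}$.
Hence $\sqrt{u_je_j}\leq1/(1+h)=q^2$, and
\begin{align*}
 \sqrt{b_je_j}\leq q^2+(2+h)\epsilon_j\leq q^2(1+2q^{-4}\epsilon_j).
\end{align*}
The product of the left sides over $1\leq j\leq k$ is at least $X/\sqrt\kappa$.
Now apply \eqref{eq:product}.

(ii) If $h>1$, then $\kappa<34$, and the bound $1-e_j=\alpha_jG_j/E_j\geq1/\kappa$ suffices.
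Suppose that $h\leq1$, and let $w\in[h^2,1]$.
With $u_j'=\max\{u_j,1/4\}$, we have $\sqrt{b_j}\leq\sqrt{u_j'}(1+6\epsilon_j)$.
We claim that
\begin{align*}
 (u_j')^we_j\leq\exp(-h\sqrt w/2).
\end{align*}
This is clear if $u_j\leq1/4$ or $e_j\leq1/2$, because $h\sqrt w\leq w\leq1$.
Otherwise $(1-u_j)(1-e_j)\geq h^2/8$, and
\begin{align*}
 u_j^we_j\leq\exp\bigl(-w(1-u_j)-(1-e_j)\bigr)\leq\exp\bigl(-h\sqrt{w/2}\bigr).
\end{align*}
Multiplying the bounds for $b_j^we_j$ and using \eqref{eq:product}, we obtain for $k\geq\Lambda$
\begin{align*}
 X^2\leq X^{1+w}\leq\exp\bigl(-kh\sqrt w/2+27w\sqrt{k\Lambda}\bigr).
\end{align*}
For $k\geq108^2\Lambda$, the choice $\sqrt w=\min\{1,h\sqrt{k/\Lambda}/108\}$ is admissible and gives $X\leq\exp(-kh\sqrt w/8)$.
Since $h\geq4/\sqrt\kappa$,
\begin{align*}
 X\leq\exp\left(-\min\left\{\frac k{2\sqrt\kappa},\frac{k^{3/2}}{54\kappa\sqrt\Lambda}\right\}\right).
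\end{align*}
This proves (ii), as $\Lambda\leq\sqrt\kappa\,\ell$.
\end{proof}

\subsection{Smooth functions on Riemannian manifolds}
\begin{assumption}\label{asm:local}
We have $x_k\to x^\ast$ and $\alpha_k\eta_k\to0$, where $\mathrm{grad}f(x^\ast)=0$ and $A:=\mathrm{Hess}f(x^\ast)$ has smallest eigenvalue $\mu>\hat\nu$ and largest eigenvalue $L$.
In a chart around $x^\ast$,
\begin{align}\label{eq:transport}
 \mathscr T^{(k)}(v)=v+o(\lvert v\rvert)\quad(k\to\infty)\qquad\text{for }v=\alpha_k\eta_k\text{ and }v=g_k .
\end{align}
\end{assumption}

Condition \eqref{eq:transport} holds for every vector transport, isometric or not, since such a map is smooth, linear in $v$, and the identity for a zero step.
It also holds for scaled vector transports, and for $s_k=-R_{x_{k+1}}^{-1}(x_k)$ when $g_k$ is moved by a vector transport.
The condition $\mu>\hat\nu$ ensures that the regularization is eventually inactive.

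The bounds of the previous subsection are uniform over the initial direction.
This is what allows them to be transferred to manifolds.

\begin{proposition}\label{prop:transfer}
Fix $(\phi,\xi)$, the matrix $A$, the constants of Assumption \ref{asm:parameters}, $\sigma>0$, and $\rho\in(0,1)$.
Suppose that, for some $N\geq1$, every sequence generated by \eqref{eq:quadratic} satisfies $\lvert g_N\rvert<\rho^N\lvert g_0\rvert$.
Then there is $c\in(0,1/2]$ with the following property.
If a run satisfies Assumptions \ref{asm:parameters} and \ref{asm:local}, and if $\langle g_k,d_k\rangle\leq-\sigma\lVert g_k\rVert^2$ and \eqref{eq:wolfe} hold with $c_2=c$ for all large $k$, then $\lVert g_k\rVert=O(\rho^k)$.
\end{proposition}
\begin{proof}
Use a chart centered at $x^\ast$ in which the metric at $x^\ast$ is Euclidean.
The coordinate expression of $\mathrm{grad}f$ then has Jacobian $A$ at the origin.
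Put $\lambda_k=\alpha_k\gamma_{k-1}$, so that $\alpha_k\eta_k=\lambda_kd_k$.

First consider any such run with $c_2\leq1/2$.
By Proposition \ref{prop:descent} and the descent hypothesis, $\lvert d_k\rvert$ is comparable to $\lvert g_k\rvert$.
Since $R_x(v)=x+v+O(\lvert v\rvert^2)$ near the origin, Assumption \ref{asm:local} gives
\begin{align}\label{eq:expansion}
\begin{split}
 g_{k+1}&=g_k+\lambda_kAd_k+o(\lambda_k\lvert g_k\rvert),\\
 s_k&=\lambda_kd_k+o(\lambda_k\lvert g_k\rvert).
\end{split}
\end{align}
Inserting these into \eqref{eq:wolfe}, we obtain
\begin{align}\label{eq:step}
 \lvert g_k^\top d_k+\lambda_kd_k^\top Ad_k\rvert\leq c_2\lvert g_k^\top d_k\rvert+o\bigl((1+\lambda_k)\lvert g_k\rvert^2\bigr).
\end{align}
Hence, for large $k$, $\lambda_k$ lies in a compact subinterval of $(0,\infty)$ and $\lvert g_{k+1}\rvert\leq B\lvert g_k\rvert$.
The interval and $B\geq1$ depend only on the fixed data.
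By \eqref{eq:transport}, $y_k=As_k+o(\lvert s_k\rvert)$. Since $\mu>\hat\nu$, it follows that $z_k=y_k$ for large $k$.

Call an index $k$ \emph{slow} if $\lvert g_{k+j}\rvert>\rho^j\lvert g_k\rvert$ for all $1\leq j\leq N$.
We claim that, for some $c$, every run with $c_2=c$ has only finitely many slow indices.
Otherwise, for each $i\geq2$ there is a run with $c_2=1/i$ and infinitely many slow indices.
Choose a slow index $k_i$ of that run so large that all the statements above hold from $k_i$ on, with every $o(1)$ error at most $1/i$.

For $0\leq j\leq N$, divide $g_{k_i+j}$, $d_{k_i+j}$, $s_{k_i+j}$, and $y_{k_i+j}$ by $\lvert g_{k_i}\rvert$.
These vectors and the numbers $\lambda_{k_i+j}$ are bounded, so they converge along a subsequence.
Denote the limits by bars.
Then $\lvert\bar g_0\rvert=1$, $\lvert\bar g_j\rvert\geq\rho^j$, $\bar g_j^\top\bar d_j<0$, and $\bar\lambda_j>0$.
From \eqref{eq:expansion} and \eqref{eq:step}, for $j<N$,
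\begin{align*}
 \bar g_{j+1}=\bar g_j+\bar\lambda_jA\bar d_j,\qquad \bar g_{j+1}^\top\bar d_j=0,\qquad
 \bar s_j=\bar\lambda_j\bar d_j,\qquad \bar y_j=A\bar s_j .
\end{align*}
Formula \eqref{eq:direction} is homogeneous of degree one in $(g_k,s,z)$.
Its denominators have positive limits, and $1/(\gamma\tau)$ is bounded.
Thus the terms containing $s^\flat g_k$ vanish in the limit, and $\bar d_{j+1}=D(\bar g_{j+1},\bar d_j,A\bar d_j)$.
The limit is therefore a sequence of the form \eqref{eq:quadratic} with $\lvert\bar g_N\rvert\geq\rho^N\lvert\bar g_0\rvert$.
This contradicts the hypothesis and proves the claim.

Starting beyond the last slow index, we can now choose indices $l_0<l_1<\cdots$ with $l_{i+1}-l_i\leq N$ and
$\lvert g_{l_{i+1}}\rvert\leq\rho^{l_{i+1}-l_i}\lvert g_{l_i}\rvert$.
Between two such indices, $\lvert g_k\rvert$ grows by at most the factor $B^N$.
Hence $\lvert g_k\rvert=O(\rho^k)$.
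\end{proof}

\begin{theorem}\label{thm:manifold}
Let $(\phi,\xi)=(1/2,0)$, and suppose that Assumptions \ref{asm:parameters} and \ref{asm:local} hold, with $\kappa=L/\mu$.
For each $\rho\in(q,1)$ there is $c>0$, depending only on $\rho$, $A$, and the constants of Assumption \ref{asm:parameters}, such that $\lVert g_k\rVert=O(\rho^k)$ whenever \eqref{eq:wolfe} holds with $c_2\leq c$ for all large $k$.
In particular, if $\langle g_{k+1},s_k\rangle=o(\alpha_k\lvert\langle g_k,\eta_k\rangle\rvert)$, then
\begin{align*}
 \limsup_{k\to\infty}\lVert g_k\rVert^{1/k}\leq\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.
\end{align*}
\end{theorem}
\begin{proof}
If $L=\mu$, increase $L$ slightly while keeping $q<\rho$.
By Theorem \ref{thm:quadratic}(i) and $G_N/G_0\leq\kappa E_N/E_0$, the hypothesis of Proposition \ref{prop:transfer} holds for large $N$.
Proposition \ref{prop:descent}(i) supplies $\sigma=7/8$.
The last assertion follows by letting $\rho$ decrease to $q$.
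\end{proof}

One additional gradient per iteration is enough for the last line search condition.
Indeed, let $\chi_k(t)=f(R_{x_k}(t\eta_k))$ and take the secant step $\alpha_k=\chi_k'(0)/(\chi_k'(0)-\chi_k'(1))$.
As $x_k\to x^\ast$, we have $\chi_k'(1)-\chi_k'(0)=\eta_k^\top A\eta_k+o(\lvert\eta_k\rvert^2)$.
By \eqref{eq:expansion}, $\langle g_{k+1},s_k\rangle=o(\lvert g_k\rvert^2)$.
The pair $(1/2,0)$ also lies in the parameter range of the global convergence theorem \cite[Theorem 2]{si}.

\section{Worst-case examples}\label{sec:examples}
We look for orbits of \eqref{eq:quadratic} that repeat themselves up to a contraction and an isometry.
Given $\rho\in(0,1)$ and $p>0$, put
\begin{align}\label{eq:thetabeta}
 \theta:=\frac{\psi p}{1-\rho^2+2p},\qquad \beta:=\frac{\phi p\rho^2}{\rho^2-\theta p},
\end{align}
where we require $\theta p<\rho^2$.
A \emph{mode} is a pair $(r,t)$ with $r\in\mathbb C$, $\lvert r\rvert=\rho$, $t>0$, and
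\begin{align}\label{eq:mode}
 (1-r)(r-\beta)=t\bigl((1-\theta)r+\theta\bigr).
\end{align}
To a mode we attach the number $a:=\rho^2-\operatorname{Re}r$.
We use three kinds of modes; the first two are available when the displayed $t$ is positive.
\begin{itemize}
\item The \emph{positive} mode has $r=\rho$, $a=-\rho(1-\rho)$, and $t=\dfrac{(1-\rho)(\rho-\beta)}{\rho+\theta(1-\rho)}$.
\item The \emph{negative} mode has $r=-\rho$, $a=\rho(1+\rho)$, and $t=\dfrac{(1+\rho)(\rho+\beta)}{\rho-\theta(1+\rho)}$.
\item A \emph{rotating} mode arises if $\beta+\theta t=\rho^2$ and $(1-\rho)^2<t<(1+\rho)^2$.
Then \eqref{eq:mode} reads $r^2-(1+\rho^2-t)r+\rho^2=0$, so $r$ is not real and $a=(t-1+\rho^2)/2$.
\end{itemize}

\begin{lemma}\label{lem:orbit}
Let $(r_1,t_1)$ and $(r_2,t_2)$ be modes with $t_1<t_2$, $a_1<p<a_2$, and
\begin{align}\label{eq:F}
 F:=\frac{a_1}{t_1}(a_2-p)+\frac{a_2}{t_2}(p-a_1)=0 .
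\end{align}
Let $V_j=\mathbb R$ if $r_j$ is real and $V_j=\mathbb C\simeq\mathbb R^2$ otherwise, and let $A$ act on $V_1\oplus V_2$ as $\mathrm{diag}(t_1,t_2)$.
Then \eqref{eq:quadratic} has an orbit $(\bar x_k,\bar g_k,\bar d_k)$ with $\lvert\bar g_k\rvert=\rho^k$ and $\bar d_k=\bar x_{k+1}-\bar x_k$.
No $\bar d_k$ is an eigenvector of $A$.
\end{lemma}
\begin{proof}
Put $w_1=(a_2-p)/(a_2-a_1)$ and $w_2=1-w_1$.
These weights are positive and satisfy $\sum_jw_ja_j=p$ and $\sum_jw_ja_j/t_j=0$.
For $k\in\mathbb Z$, define
\begin{align*}
 \bar g_k=(\sqrt{w_1}\,r_1^k,\sqrt{w_2}\,r_2^k),\qquad \bar x_k=A^{-1}\bar g_k,\qquad \bar d_k=\bar x_{k+1}-\bar x_k .
\end{align*}
With $\bar y=\bar g_k-\bar g_{k-1}=A\bar d_{k-1}$, we find
\begin{align*}
 \bar g_k^\top\bar d_{k-1}=0,\qquad \bar y^\top\bar g_k=\rho^{2k-2}p,\qquad \lvert\bar y\rvert^2=\rho^{2k-2}(1-\rho^2+2p).
\end{align*}
The first identity says that the unit step is exact.
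Equation \eqref{eq:mode} is the componentwise form of $\bar d_k=-\bar g_k+\beta\bar d_{k-1}+\theta\bar y$.
Using this recurrence at the index $k-1$, we get
\begin{align*}
 \bar d_{k-1}^\top\bar y=-\bar g_{k-1}^\top\bar d_{k-1}=\rho^{2k-4}(\rho^2-\theta p).
\end{align*}
By \eqref{eq:thetabeta}, the two coefficients in $D(\bar g_k,\bar d_{k-1},\bar y)$ are therefore $\beta$ and $\theta$, as required.
Finally, both components of $\bar d_k$ are nonzero and $t_1\neq t_2$.
\end{proof}

The actual method starts with $\eta_0=-g_0$, so we must show that it can enter such an orbit.

\begin{lemma}\label{lem:entry}
In the setting of Lemma \ref{lem:orbit}, suppose that $r_1$ and $r_2$ are both real, or that $\phi>0$, or that $\psi=1$.
Then there are a smooth strongly convex function $f$ on $V_1\oplus V_2$ and a point $x_0$ with the following properties.
The gradient of $f$ is Lipschitz, and near the origin $f$ is a positive multiple of $Q$.
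The method of Section \ref{sec:method} with exact line search, $R_x(v)=x+v$, and $\mathscr T^{(k)}=\mathrm{id}$ satisfies Assumptions \ref{asm:parameters} and \ref{asm:local} and has rate $\rho$.
All of its steps satisfy the Armijo condition with constant $1/2$.
\end{lemma}
\begin{proof}
It suffices to construct $f$ for the directions \eqref{eq:D}.
Multiplying $f$ by a large constant then leaves the iterates unchanged and makes its modulus of strong convexity exceed $\hat\nu$, so that $z_k=y_k$ for all $k$.

If both $r_j$ are real, take $f=Q$ and $x_0=-A^{-1}\bar d_0$, so that $\eta_0=\bar d_0$.
The gradient $g_1$ is orthogonal to $\bar d_0$, and it is nonzero because $\bar d_0$ is not an eigenvector.
As the space is a plane, $g_1=c\bar g_1$ for some $c\neq0$.
The homogeneity of \eqref{eq:D} gives $x_k=c\bar x_k$ for all $k\geq1$.

Now suppose that $\phi>0$ or $\psi=1$. For small $\varepsilon>0$, put
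\begin{align*}
 x_1=\varepsilon\bar x_2-\bar d_1,\qquad x_k=\varepsilon\bar x_k\ \ (k\geq2),\qquad g_k=Ax_k\ \ (k\geq1).
\end{align*}
An exact step for $Q$ from $x_1$ along $\bar d_1$ reaches $x_2$, and the iteration then follows the scaled orbit.
It remains to produce the direction $\bar d_1$ at $x_1$.

\emph{Choice of $g_0$.}
As $\varepsilon\to0$, the angle between $\bar d_1$ and $-g_1$ tends to the angle between $\bar d_1$ and $A\bar d_1$, which lies in $(0,\pi/2)$.
Hence $\bar d_1$ is a positive multiple of $-(g_1+T\lvert g_1\rvert u)$, where $u\perp g_1$ is a unit vector and $T$ has a positive finite limit.
For $b>0$ and $g_0=\lvert g_1\rvert u/\sqrt b$, a direct computation gives
\begin{gather*}
 D(g_1,-g_0,g_1-g_0)=-\frac{1+(1-\psi)b}{1+b}\bigl(g_1+T(b)\lvert g_1\rvert u\bigr),\\
 T(b):=\sqrt b\,\frac{\phi(1+b)+\psi}{1+(1-\psi)b}.
\end{gather*}
We have $T(b)\to0$ as $b\to0$, and our hypothesis gives $T(b)\to\infty$ as $b\to\infty$.
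Choose $b$ with $T(b)=T$.
Then $\lvert g_0\rvert$ is bounded above and away from zero as $\varepsilon\to0$.
Set $x_0=x_1+\alpha g_0$, with $\alpha>0$ to be chosen.

\emph{Choice of $f$.}
Let $l(x)=g_0^\top Ax/\lvert g_0\rvert_A$ and $\omega=2\varepsilon\lvert\bar x_2\rvert_A$.
Then $l(x_1)=0$, $l(x_0)>0$, and $\lvert l(x_k)\rvert<\omega$ for $k\geq2$.
The function $Q-l^2/2$ is convex and invariant under translations along $g_0$.
Choose a smooth $h_1$, with $h_1''$ between two positive constants, such that $h_1(t)=t^2/2$ for $\lvert t\rvert\leq\omega$ and $0<h_1'(l(x_0))\leq2\omega$.
Then $f_1=Q-l^2/2+h_1(l)$ is strongly convex, $f_1(x_0)\geq f_1(x_1)$, and
\begin{align*}
 v:=g_0-\nabla f_1(x_0)=g_0-g_1+O(\varepsilon),
\end{align*}
uniformly in $\alpha$.
Fix $\varepsilon$ so small that $v^\top g_0\geq\frac34\lvert g_0\rvert^2$.
There is $B$, independent of $\alpha$, with $\lvert v^\top x_k\rvert\leq B$ for all $k\geq1$.
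Take $\alpha\geq8(B+1)/\lvert g_0\rvert^2$, so that
\begin{align*}
 v^\top x_0-B-2\geq\tfrac12\alpha\lvert g_0\rvert^2 .
\end{align*}
Let $h_2$ be smooth and convex, zero on $(-\infty,B+1]$, and of slope one on $[B+2,\infty)$. Define
\begin{align*}
 f(x)=f_1(x)+h_2(v^\top x).
\end{align*}
Then $\nabla f(x_0)=g_0$.
Moreover, $f=Q$ on the open convex set where $\lvert l(x)\rvert<\omega$ and $v^\top x<B+1$.
This set contains the origin and every $x_k$ with $k\geq1$.
Since $g_1\perp g_0$, the exact step from $x_0$ along $-g_0$ reaches $x_1$, and the next direction is a positive multiple of $\bar d_1$.
Finally, $f(x_0)-f(x_1)\geq h_2(v^\top x_0)\geq\frac12\alpha\lvert g_0\rvert^2$.
All later steps are exact steps for a quadratic, so they also satisfy the Armijo condition with constant $1/2$.
\end{proof}

We can now state the classification.

\begin{definition}
For $\kappa>1$, let $\mathcal R_{\phi,\xi}(\kappa)$ be the supremum of the rates of all runs with exact line search that satisfy Assumptions \ref{asm:parameters} and \ref{asm:local} with $L/\mu=\kappa$.
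The supremum is taken over all manifolds, functions, retractions, maps $\mathscr T^{(k)}$, scaling parameters, and initial points.
\end{definition}

\begin{theorem}\label{thm:main}
Let $\phi\geq0$, $\xi\in[0,1]$, and $\delta=(1-\xi)(1-\phi)$.
\begin{itemize}
\item[(i)] For every $\kappa>1$, $\mathcal R_{1/2,0}(\kappa)=(\sqrt\kappa-1)/(\sqrt\kappa+1)$.
\item[(ii)] If $(\phi,\xi)\neq(1/2,0)$, then as $\kappa\to\infty$,
\begin{align*}
 1-\frac{C+o(1)}\kappa\leq\mathcal R_{\phi,\xi}(\kappa)\leq1-\frac1{2K\kappa},
\end{align*}
where $K$ is the constant of Proposition \ref{prop:all} and
\begin{align*}
 C=\begin{cases}
 2/(\delta-\phi),&\phi<\delta,\\
 4\phi/(\phi^2-\delta^2),&\phi>\delta,\\
 2/(1-2\phi),&\phi=\delta,
 \end{cases}
\end{align*}
is finite and positive.
\end{itemize}
The lower bounds are realized by smooth strongly convex functions on $\mathbb R^2$ or $\mathbb R^3$.
\end{theorem}
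\begin{proof}
(i) Theorem \ref{thm:manifold} gives the upper bound.
For the lower bound, take $\rho=q$ and $p=2q^2$, so that $\theta=0$ and $\beta=q^2$.
The positive and negative modes have $t_1=(1-q)^2$ and $t_2=(1+q)^2$.
Thus $t_2/t_1=\kappa$, $a_1<p<a_2$, and $F=-q^2+q^2=0$.
Now apply Lemmas \ref{lem:orbit} and \ref{lem:entry}.

(ii) Propositions \ref{prop:descent}(ii), \ref{prop:all}, and \ref{prop:transfer} show that the rate is at most every $\rho>(1-1/(K\kappa))^{1/2}$.
This gives the upper bound.

For the lower bound, we solve \eqref{eq:F} for $\rho$ near one by the implicit function theorem.
In each case below, the quantities $\theta$, $\beta$, $a_j$, and $a_j/t_j$ extend smoothly across $\rho=1$, where
\begin{align}\label{eq:limit}
 \theta=\frac\psi2,\qquad \beta=\frac{2\phi p}{2-\psi p}.
\end{align}
At $\rho=1$, the positive mode has $a=0$ and $a/t=-1/(1-\beta)$.
The negative mode has $a=2$ and $a/t=(1-\psi)/(1+\beta)$.
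Recall that $1-\psi=\phi+\delta$.

\emph{Case $\phi<\delta$.}
Take the positive mode first and the negative mode second.
At $\rho=1$, \eqref{eq:limit} gives
\begin{align*}
 F=-\frac{2-p}{1-\beta}+\frac{(1-\psi)p}{1+\beta}=\frac{(1+\delta-\phi)p-2}{1-\beta^2}.
\end{align*}
This has a simple zero at $p_0=2/(1+\delta-\phi)\in(0,2)$, where $2-\psi p_0=2\delta p_0>0$ and $\beta=\phi/\delta<1$.
Hence the zero continues to $\rho<1$, and as $\rho\to1$,
\begin{align*}
 \frac{t_1}{1-\rho}\to\frac{\delta-\phi}\delta,\qquad t_2\to\frac2\delta .
\end{align*}

\emph{Case $\phi>\delta$.}
Here $\phi>0$, so $\psi<1$ and $\phi+\delta>0$.
Take first a rotating mode with $t_1=\zeta(1-\rho^2)$, $\zeta>0$, so that $a_1/t_1=(1-1/\zeta)/2$.
Take the negative mode second.
The unknowns $(p,\zeta)$ must satisfy $\beta+\theta t_1-\rho^2=0$ and $F=0$.
At $\rho=1$, these equations read
\begin{align*}
 \beta-1=0,\qquad \frac12\Bigl(1-\frac1\zeta\Bigr)(2-p)+\frac{(1-\psi)p}{1+\beta}=0 .
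\end{align*}
They are solved by $p_0=2/(1+\phi-\delta)\in(0,2)$ and $\zeta_0=(\phi-\delta)/(2\phi)$, and $2-\psi p_0=2\phi p_0>0$.
The Jacobian in $(p,\zeta)$ is triangular with positive diagonal, so the solution continues to $\rho<1$.
For $\rho$ near one, $(1-\rho)^2<t_1<(1+\rho)^2$, and
\begin{align*}
 \frac{t_1}{1-\rho}\to\frac{\phi-\delta}\phi,\qquad t_2\to\frac4{\phi+\delta}.
\end{align*}

\emph{Case $\phi=\delta$.}
Here $\phi\leq1$, so $\psi=1-2\phi\geq0$.
Equality would force $(\phi,\xi)=(1/2,0)$. Thus $\psi>0$ and $\phi<1/2$.
Take the positive mode first, and second a rotating mode with $t_2=(\rho^2-\beta)/\theta$.
At $\rho=1$, we have $a_2=(1-\beta)/\psi$ and $a_2/t_2=1/2$, so
\begin{align*}
 F=\frac p{1-\beta}+\frac p2-\frac1\psi .
\end{align*}
This vanishes at $p_0=2/(3-4\phi)$, where $2-\psi p_0>0$, $\beta=\phi/(1-\phi)<1$, and $\partial F/\partial p>0$.
Also, $0<p_0<1/(1-\phi)=a_2$.
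The zero continues to $\rho<1$, and
\begin{align*}
 \frac{t_1}{1-\rho}\to\frac{1-2\phi}{1-\phi},\qquad t_2\to\frac2{1-\phi}\in(0,4).
\end{align*}
The last limit shows that the rotating mode exists for $\rho$ near one.

In all three cases, the hypotheses of Lemma \ref{lem:orbit} hold for $\rho$ near one, and $(1-\rho)t_2/t_1\to C$.
Lemma \ref{lem:entry} applies: the modes are real in the first case, $\phi>0$ in the second, and $\phi>0$ or $\psi=1$ in the third.
Since $\kappa=t_2/t_1$ is continuous in $\rho$ and tends to infinity, it takes every sufficiently large value.
The corresponding run has rate $\rho=1-(C+o(1))/\kappa$.
\end{proof}

The constant $C$ equals $2$ for steepest descent, in agreement with the classical factor $(\kappa-1)/(\kappa+1)$.
It equals $2$ for the DFP formula and $4$ for the BFGS formula.
For the unmodified family $\xi=1$ with $\phi>0$, we have $C=4/\phi$.
Hence its preconvex members with $\phi>2$ have a strictly worse worst-case rate than steepest descent when $\kappa$ is large.

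\section{Conclusion}\label{sec:conclusion}
We classified the constant-parameter members of the modified memoryless spectral-scaling Broyden family by their worst-case local rate.
The member $(\phi,\xi)=(1/2,0)$ attains the Chebyshev factor on any Riemannian manifold without restarts or spectral information, and every other member has the order of steepest descent.
In particular, the unmodified family $\xi=1$ contains no accelerated member, so the parameter $\xi$ is needed for acceleration.

The results on manifolds are asymptotic, and the line search tolerance in Theorem \ref{thm:manifold} is not explicit.
The lower bounds concern the worst case and do not predict typical behavior.
For example, on an exactly quadratic function with the standard start, the BFGS member is the linear conjugate gradient method and terminates finitely.
We have not run numerical experiments, and we do not know whether the term $\kappa^{2/3}$ in Theorem \ref{thm:quadratic} is necessary.

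\end{document}
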